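# The Exact Stepsize Threshold of Data-Driven Gradient Controllers with Polyak–Łojasiewicz Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which stepsizes allow a gradient controller to steer a stable linear system to the solutions of a time-varying optimization problem. The costs are smooth and possibly nonconvex, and the objective satisfies the Polyak–Łojasiewicz (PL) inequality. Bianchin, Vaquero, Cortés, and Dall'Anese gave a sufficient stepsize bound that depends on the unknown system matrices. We replace it by the exact dimension-independent threshold. Below the threshold, the closed loop is exponentially input-to-state stable with respect to the increments of the disturbance. Above it, there are admissible costs for which finitely many copies of the plant oscillate forever. The threshold is the limit of a sequence of linear matrix inequality tests built from input-output data. For cascades of lags and delays without input cost, we obtain it in closed form and show that one copy of the plant attains it.

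## I. Introduction

A gradient method that is fed with measurements can regulate a stable plant to an optimal equilibrium. The only model information it needs is the steady-state gain, and [1] showed how to obtain this gain from one recorded trajectory. The main theorem of that paper, [1, Thm. 4.3], gives a tracking bound for PL costs when the stepsize is small enough. Its stepsize bound is only sufficient, and evaluating it requires the matrices that the method is meant to avoid. A convergence analysis based on data is left there as future work.

In this work, we keep the controller of [1] and identify the stepsize at which its guarantee ends. The bound of [1] does not involve the PL constant, and it does not change when the plant is replaced by several copies of itself. We find the largest bound with these two properties, for every stable plant with nonzero steady-state gain.

**Related Work.** The extension [2] of [1] treats observable plants and strongly convex stochastic problems. Sufficient stability conditions have also been derived from integral quadratic constraints [3], [4], singular perturbations [5], and operator theory [6]. A dominance condition that permits every gain in continuous time appears in [7]. In [8], the restriction on the gain is removed by adding a model-based estimator to the controller. We are not aware of a stepsize condition with a matching converse for general plants and PL costs.

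The closest work in method is that of Kharitenko and Scherer [9]. They use duality and interpolation to prove that the O'Shea–Zames–Falb multiplier test [10] is exact for replicated stable systems in feedback with a monotone nonlinearity. In that setting replication cannot be dispensed with [11]. We borrow their strategy, but their theorem does not apply here: our loop contains an integrator and two nonconvex potentials, and the PL inequality constrains only their sum. In addition, [9] produces large gains in general, whereas we produce exact periodic solutions.

Multipliers were brought to the analysis of optimization methods in [12]. Rotating counterexamples for momentum methods on strongly convex functions were constructed in [13], and are paired with exact certificates in [14], [15]. Our continuation argument follows the idea of [16]. An energy balance based on the trapezoidal rule appears in [17], and data-based multiplier tests appear in [18], [19].

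**Contributions.** There are three contributions. First, we define a critical stepsize and prove tracking below it and failure above it (Theorem 4.2). The tracking bound is exponential, has a linear gain, and has no term for the motion of the optimal set. It requires no controllability, no rank condition on the output matrix, and no boundedness of the optimal sets or of the disturbance. Second, we characterize the critical stepsize by linear matrix inequalities (LMIs) in the data (Theorem 4.1). Third, we evaluate it for every cascade of first-order lags and delays without input cost (Theorem 5.1).

## II. Preliminaries

**Notation.** The imaginary unit is $\mathrm i$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $\langle h,r\rangle=\operatorname{Re}(h^*r)$. The distance from $\xi$ to a set $\mathcal A$ is $|\xi|_{\mathcal A}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Throughout, $z=e^{\mathrm i\omega}$.

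**Smooth Functions.** We use the following description of smoothness.

**Lemma 2.1 *(Interpolation [20])*.** Let $L>0$. Finitely many triples $(y_k,g_k,c_k)$ have the form $(y_k,\nabla\varphi(y_k),\varphi(y_k))$ for some $L$-smooth $\varphi$ if and only if, for all $k,l$,
$$\left|c_l-c_k-\tfrac12\langle g_k+g_l,y_l-y_k\rangle\right|\le \tfrac L4\|y_l-y_k\|^2-\tfrac1{4L}\|g_l-g_k\|^2. \tag{1}$$

For a sequence of triples, define the increments $r_k=y_{k+1}-y_k$ and $h_k=g_{k+1}-g_k$, and the *residuals*
$$\rho_k=c_{k+1}-c_k-\tfrac12\langle g_k+g_{k+1},r_k\rangle .$$
For an integer $j\ne0$, with $s,t$ ranging over $0,\dots,|j|-1$, let
$$S_j(L;r,h)=\frac L4\Big\|\sum_t r_t\Big\|^2-\frac1{4L}\Big\|\sum_t h_t\Big\|^2-\frac{\operatorname{sgn}j}{2}\sum_{s,t}\operatorname{sgn}(s-t)\langle h_t,r_s\rangle .$$
For the pair $(0,|j|)$, the expression inside the absolute value in (1) equals $\sum_t\rho_t+\frac12\sum_{s,t}\operatorname{sgn}(s-t)\langle h_t,r_s\rangle$. Hence (1) holds for this pair if and only if, for both signs of $j$,
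$$\operatorname{sgn}(j)\sum_t\rho_t\le S_j(L;r,h). \tag{2}$$

When $r_t=z^tr$ and $h_t=z^th$, the form $S_j$ equals
$$\Pi_j(L,\omega;r,h)=\sigma_j(\omega)\Big(\frac L4\|r\|^2-\frac1{4L}\|h\|^2\Big)-\tau_j(\omega)\operatorname{Im}(r^*h),$$
where
$$\sigma_j=\frac{1-\cos j\omega}{1-\cos\omega},\qquad \tau_j=\operatorname{sgn}(j)\sum_{t=1}^{|j|-1}(|j|-t)\sin t\omega=\frac{j\sin\omega-\sin j\omega}{2(1-\cos\omega)} .$$
These functions are continuous, with $\sigma_j(0)=j^2$ and $\tau_j(0)=0$. They satisfy $0\le\sigma_j\le j^2$ and $|\tau_j|\le j^2/2$. In particular, $\Pi_j$ is nondecreasing in $L$.

A smooth function $f$ with minimum $f^*$ and nonempty set of minimizers $\mathcal U$ is *$\mu$-PL* if $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$ everywhere. By [21], it then satisfies
$$f(u)-f^*\ge\tfrac\mu2|u|_{\mathcal U}^2. \tag{3}$$

**Linear Systems.** We need two standard facts.

**Lemma 2.2 *(Strict KYP Lemma [22])*.** Let $\zeta^+=\mathcal A\zeta+\mathcal Bs$ with $\mathcal A$ Schur stable, and let $\mathcal Q(\zeta,s)$ be a real quadratic form. The following are equivalent:

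- the Hermitian extension of $\mathcal Q$ is negative at every nonzero complex $(\zeta,s)$ such that $\zeta^+=z\zeta$ for some $|z|=1$;
- for some symmetric $P$, the form $\mathcal Q+\zeta^{+\mathsf T}P\zeta^+-\zeta^{\mathsf T}P\zeta$ is negative definite.

**Lemma 2.3 *(Fundamental Lemma [23])*.** Consider a trajectory of a controllable system of order $n$. Suppose its input is persistently exciting of order $n+l$, that is, the input Hankel matrix of depth $n+l$ has full row rank. Then the columns of the input-output Hankel matrix of depth $l$ span the space of input-output trajectories of length $l$.

## III. Problem Formulation

We study the closed loop of [1]:
$$\begin{aligned}x_{k+1}&=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k,\\ u_{k+1}&=u_k-\eta\big(\nabla\phi(u_k)+G^{\mathsf T}\nabla\psi(y_k)\big).\end{aligned} \tag{4}$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $w_k$ is an unknown disturbance. We write $\bar G=(I-A)^{-1}B$, $\bar H=(I-A)^{-1}E$, $G=C\bar G$, and $H=C\bar H$. The goal at time $k$ is to minimize $f_{w_k}$, where
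$$f_w(u)=\phi(u)+\psi(Gu+Hw).$$

**Assumption 1 *(Plant)*.** The matrix $A$ is Schur stable and $G\neq0$. □

If $G=0$, the controller is ordinary gradient descent on $\phi$.

**Assumption 2 *(Costs)*.** The functions $\phi$ and $\psi$ are $\ell_\phi$-smooth and $\ell_\psi$-smooth, with $\ell_\phi,\ell_\psi>0$. Let $\ell=\ell_\phi+\|G\|^2\ell_\psi$. For some $\mu\in(0,\ell]$ and every value $w$ taken by the disturbance, $f_w$ has a nonempty set of minimizers $\mathcal U_w$ and is $\mu$-PL. □

With $\xi_k=(x_k,u_k)$, the optimal equilibria and the tracking error are
$$\Xi_w=\{(\bar Gu+\bar Hw,\,u):u\in\mathcal U_w\},\qquad d_k=|\xi_k|_{\Xi_{w_k}} .$$
We ask for which stepsizes the following bound holds for all $0\le k_0\le k$:
$$d_k\le\frac c{\sqrt\mu}\Big(1-\frac\mu c\Big)^{k-k_0}d_{k_0}+\frac c\mu\sum_{t=k_0}^{k-1}\Big(1-\frac\mu c\Big)^{k-1-t}\|w_{t+1}-w_t\| . \tag{5}$$
The last term is at most $c^2\mu^{-2}\sup_{t\ge k_0}\|w_{t+1}-w_t\|$. Thus (5) gives the input-to-state stability bound sought in [1], without its Hausdorff-distance term.

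By *$N$ copies* of the plant we mean the system with matrices $I_N\otimes A$, $I_N\otimes B$, $I_N\otimes C$, and $\mathbf 1_N\otimes E$. The costs may couple the copies. Replication preserves Assumption 1. It also preserves the additional hypotheses of [1], namely controllability and full column rank of $C$.

## IV. The Critical Stepsize

Let $v_k=u_{k+1}-u_k$, $\tilde x_k=x_k-\bar Gu_k-\bar Hw_k$, and $e_k=y_k-Gu_k-Hw_k$. For a constant disturbance,
$$\tilde x_{k+1}=A\tilde x_k-\bar Gv_k,\qquad e_k=C\tilde x_k. \tag{6}$$
The transfer function of (6) is $\Lambda(z)=-C(zI-A)^{-1}\bar G$. That of the plant is $\mathcal G(z)=C(zI-A)^{-1}B=G+(z-1)\Lambda(z)$.

A *mode* is a triple $(\omega,v,h)\in[-\pi,\pi]\times\mathbb C^m\times\mathbb C^p$. It describes harmonic increments of the input and of $\eta\nabla\psi$. With each mode we associate
$$\begin{gathered}r=\mathcal G(z)v,\qquad b=(1-z)v-G^{\mathsf T}h,\\ \Pi_j^\phi=\Pi_j(\eta\ell_\phi,\omega;v,b),\qquad \Pi_j^\psi=\Pi_j(\eta\ell_\psi,\omega;r,h),\\ W=\tfrac12(1+\cos\omega)\|v\|^2+\tfrac12\langle h,(1+z)\Lambda(z)v\rangle .\end{gathered}$$

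A *multiplier* is a finitely supported sequence $(\alpha_j)_{j\in\mathbb Z\setminus\{0\}}$ with $\alpha_j\ge0$ and $\sum_j j\alpha_j=1$. We call $\eta>0$ *certified* if there are multipliers $\alpha,\beta$ such that
$$\sum_j\alpha_j\Pi_j^\phi+\sum_j\beta_j\Pi_j^\psi<W\quad\text{for every mode with }(v,h)\ne0. \tag{7}$$
The *critical stepsize* $\eta_{\rm c}$ is the supremum of the certified stepsizes, with $\sup\emptyset=0$.

Since $\Pi_j$ is nondecreasing in $L$, every positive $\eta<\eta_{\rm c}$ is certified. For $N$ copies, the forms in (7) are sums over the copies, so $\eta_{\rm c}$ does not depend on $N$.

### A. Data-Driven Characterization of the Critical Stepsize

Fix $J\ge1$ and multipliers supported on $|j|\le J$. Given $\tilde x_0$, $v_0,\dots,v_J$, and $h_0,\dots,h_J$, define $\tilde x_t,e_t$ by (6), and let
$$r_t=Gv_t+e_{t+1}-e_t,\qquad b_t=v_t-v_{t+1}-G^{\mathsf T}h_t, \tag{8}$$
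$$\mathcal Q=\sum_j\alpha_jS_j(\eta\ell_\phi;v,b)+\sum_j\beta_jS_j(\eta\ell_\psi;r,h)-\tfrac12\langle v_0+v_1,v_0\rangle-\tfrac12\langle h_0,e_0+e_1\rangle .$$
Let $\zeta=(\tilde x_0,v_0,\dots,v_{J-1},h_0,\dots,h_{J-1})$. Let $\zeta^+$ be the same vector with all indices increased by one.

**Theorem 4.1 *(LMI Test from Data)*.** Let Assumption 1 hold.

(i) Condition (7) holds if and only if there are a symmetric $P$ and $\epsilon>0$ such that, for all $(\zeta,v_J,h_J)$,
$$\mathcal Q+\zeta^{+\mathsf T}P\zeta^+-\zeta^{\mathsf T}P\zeta\le-\epsilon\|(\zeta,v_J,h_J)\|^2. \tag{9}$$

(ii) Suppose, as in [1], that $(A,B)$ is controllable and $C$ has full column rank. Take a disturbance-free trajectory whose input is persistently exciting of order $n+J+2$, and let $\mathcal H$ be its input-output Hankel matrix of depth $J+2$. Set
$$(u_t,y_t)_{t=0}^{J+1}=\mathcal H\lambda,\qquad v_t=u_{t+1}-u_t,\qquad e_t=y_t-Gu_t,$$
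and replace $\tilde x_0,\tilde x_1$ by $e_0,e_1$ in $\zeta,\zeta^+$. Then (i) remains true with (9) required for all $(\lambda,h_0,\dots,h_J)$. □

*Proof.* The map from $(\zeta,v_J,h_J)$ to $\zeta^+$ is a linear system whose eigenvalues are zero or eigenvalues of $A$. The equation $\zeta^+=z\zeta$ holds exactly when $v_t=z^tv$, $h_t=z^th$, and $\tilde x_0=-(zI-A)^{-1}\bar Gv$. In that case $e_t=z^t\Lambda(z)v$, $r_t=z^tr$, and $b_t=z^tb$. Therefore $\mathcal Q$ is the left side of (7) minus $W$, and Lemma 2.2 gives (i).

By Lemma 2.3, the vector $(\tilde x_0,v_0,\dots,v_J)$ takes every value as $\lambda$ varies. Since $C$ is injective, replacing $\tilde x_0$ by $C\tilde x_0$ gives the same set of quadratic forms in $\zeta$ and an equivalent norm. This proves (ii). ■

The same data determine $G$ by [1, Thm. 4.1]. For fixed $\eta$, part (ii) is therefore an LMI in $(\alpha,\beta,P,\epsilon)$ whose coefficients involve only the data and the smoothness constants. The supremum of its feasible stepsizes can be found by bisection, and it increases to $\eta_{\rm c}$ as $J\to\infty$.

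### B. Tracking Below the Critical Stepsize

We now state the main result. Let $\|\Lambda\|_\infty=\max_{|z|=1}\|\Lambda(z)\|$ and
$$\eta_0=\big(\ell/2+\ell_\psi\|G\|\,\|\Lambda\|_\infty\big)^{-1}.$$

**Theorem 4.2 *(Exact Stepsize Threshold)*.** Let Assumption 1 hold and fix $\ell_\phi,\ell_\psi>0$.

(i) If $0<\eta<\eta_{\rm c}$, then (5) holds for all costs and disturbances that satisfy Assumption 2 and for all solutions of (4). The constant $c>\ell$ depends only on the plant, $\ell_\phi$, $\ell_\psi$, and $\eta$.

(ii) If $\eta>\eta_{\rm c}$, then for some $N$ there are costs on $N$ copies of the plant with the following properties. Assumption 2 holds for all $w$ with a common $\mu$, and each $f_w$ is radially unbounded with a unique minimizer. Nevertheless, (4) with $w_k\equiv0$ has a periodic solution with $\inf_kd_k>0$.

(iii) $\eta_0\le\eta_{\rm c}\le2/\ell_\phi$. □

The matrix $P$ in (9) need not be positive, so (9) does not immediately provide a Lyapunov function. We establish positivity by continuation from small stepsizes, starting from the next lemma.

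**Lemma 4.3 *(Small Stepsizes)*.** Under Assumptions 1 and 2, if $w_k\equiv w$ and $0<\eta<\eta_0$, then $d_k\to0$. □

*Proof.* The controller equation gives
$$\|\nabla f_w(u_k)+v_k/\eta\|\le\ell_\psi\|G\|\,\|e_k\|. \tag{10}$$
Since $f_w$ is $\ell$-smooth,
$$f_w(u_{k+1})-f_w(u_k)\le-(1/\eta-\ell/2)\|v_k\|^2+\ell_\psi\|G\|\,\|e_k\|\,\|v_k\|.$$
Let $\Sigma_K^2=\sum_{k\le K}\|v_k\|^2$. By (6), we have $(\sum_{k\le K}\|e_k\|^2)^{1/2}\le\|\Lambda\|_\infty\Sigma_K+c_0$, with $c_0$ independent of $K$. Summation yields
$$(1/\eta-1/\eta_0)\Sigma_K^2\le f_w(u_0)-f_w^*+c_0\ell_\psi\|G\|\Sigma_K .$$
Hence $\Sigma_K$ is bounded, $v_k\to0$, and $\tilde x_k\to0$. Then $\nabla f_w(u_k)\to0$ by (10). The PL inequality and (3) complete the proof. ■

*Proof of Theorem 4.2(i).* Fix $\alpha,\beta,P,\epsilon$ satisfying (9). Below, $c$ denotes constants that depend only on the plant, $\ell_\phi$, $\ell_\psi$, and $\eta$. We use $\mu\le\ell$ without further mention.

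*Step 1: A decreasing function.* Fix a value $w$ of the disturbance. Consider the solution that starts from $\xi=(x,u)$ with the disturbance frozen at $w$. Let $g_k=\eta\nabla\psi(y_k)$ and $h_k=g_{k+1}-g_k$. The increments of $y_k$ and of $\eta\nabla\phi(u_k)$ are then the vectors $r_k$ and $b_k$ in (8). Denote the resulting vector $\zeta$ by $\zeta_w(\xi)$.

Let $\rho_k^\phi$ and $\rho_k^\psi$ be the residuals of $\eta\phi$ along $u_k$ and of $\eta\psi$ along $y_k$. Set
$$F_k=\eta\phi(u_k)+\eta\psi(y_k)-\langle g_k,e_k\rangle .$$
We have $v_k=-\eta\nabla\phi(u_k)-G^{\mathsf T}g_k$ and
$$\langle g_1,e_1\rangle-\langle g_0,e_0\rangle=\tfrac12\langle g_0+g_1,e_1-e_0\rangle+\tfrac12\langle h_0,e_0+e_1\rangle.$$
Together with (8), these give
$$F_1-F_0=\rho_0^\phi+\rho_0^\psi-\tfrac12\langle v_0+v_1,v_0\rangle-\tfrac12\langle h_0,e_0+e_1\rangle .$$
Next, define
$$R_k=\sum_j\operatorname{sgn}(j)\sum_{t=0}^{|j|-1}(|j|-1-t)\big(\alpha_j\rho^\phi_{k+t}+\beta_j\rho^\psi_{k+t}\big).$$
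Because $\sum_jj\alpha_j=\sum_jj\beta_j=1$,
$$R_1-R_0+\rho_0^\phi+\rho_0^\psi=\sum_j\operatorname{sgn}(j)\sum_{t=0}^{|j|-1}\big(\alpha_j\rho^\phi_t+\beta_j\rho^\psi_t\big).$$
By (2), it follows that $F_1+R_1-F_0-R_0\le\mathcal Q$. Let
$$V_w(\xi)=F_0-\eta f_w^*+R_0+\zeta_w^{\mathsf T}P\zeta_w .$$
Then (9) gives
$$V_w(\xi_1)-V_w(\xi)\le-\epsilon\|\zeta_w(\xi)\|^2. \tag{11}$$

*Step 2: Bounds on $V_w$.* Write $V_w=\Gamma_w+U_w$, where $\Gamma_w=\eta(f_w(u)-f_w^*)$. We have
$$F_0-\eta f_w(u)=\Big\langle\int_0^1\eta\nabla\psi(y_0-se_0)\,ds-g_0,\;e_0\Big\rangle,$$
$$\rho_t^\psi=\Big\langle\int_0^1\eta\nabla\psi(y_t+sr_t)\,ds-\frac{g_t+g_{t+1}}2,\;r_t\Big\rangle,$$
and a similar formula for $\rho_t^\phi$. Thus $U_w$ is a fixed finite sum of inner products. Each factor is $c$-Lipschitz in $(\xi,w)$ and has norm at most $c\|\zeta_w\|$. Consequently, at every $\xi$,
$$|U_w|\le c\|\zeta_w\|^2,\qquad |U_{w'}-U_w|\le c\|w'-w\|\big(\|\zeta_w\|+\|\zeta_{w'}\|\big). \tag{12}$$

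The map $\zeta_w$ is $c$-Lipschitz and vanishes on $\Xi_w$. Smoothness gives $\Gamma_w\le c|\xi|_{\Xi_w}^2$. Moreover, (10) and the PL inequality give $\Gamma_w\le c\|\zeta_w\|^2/\mu$, so that $V_w\le c\|\zeta_w\|^2/\mu$. With (11), we obtain
$$|V_w(\xi)|\le c|\xi|_{\Xi_w}^2,\qquad V_w(\xi_1)\le(1-\mu/c)V_w(\xi). \tag{13}$$

Suppose for now that every frozen solution approaches $\Xi_w$. Then $V_w(\xi_k)\to0$, and summing (11) gives $V_w\ge\epsilon\|\zeta_w\|^2$. By (12) and (3),
$$\Gamma_w+\|\zeta_w\|^2\le cV_w,\qquad |\xi|_{\Xi_w}^2\le cV_w(\xi)/\mu. \tag{14}$$

*Step 3: Continuation.* We now prove the supposition. Choose $\theta_0\in(0,1]$ with $\theta_0\eta<\eta_0$. For $\theta\in[\theta_0,1]$, let $\Phi_\theta$ be the frozen closed-loop map for the costs $\theta\phi,\theta\psi$. These costs have the same set $\Xi_w$, and they satisfy Assumption 2 with constants $\ell_\phi,\ell_\psi,\theta_0\mu$.

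Call $\theta$ *good* if all orbits of $\Phi_\theta$ approach $\Xi_w$. Lemma 4.3 shows that $\theta_0$ is good. By (13) and (14), there is an integer $K$ such that every good $\theta$ satisfies
$$|\Phi_\theta^K(\xi)|_{\Xi_w}\le\tfrac14|\xi|_{\Xi_w}\quad\text{for all }\xi .$$
The maps $\Phi_\theta$ are uniformly Lipschitz and fix each point of $\Xi_w$. They also satisfy $\|\Phi_\theta(\xi)-\Phi_{\theta'}(\xi)\|\le c|\theta-\theta'|\,|\xi|_{\Xi_w}$. By induction, the same estimate holds for their $K$-th iterates with some constant $c_K$.

If $\theta'$ is within $1/(4c_K)$ of a good parameter, then $\Phi_{\theta'}^K$ at least halves the distance to $\Xi_w$, so $\theta'$ is good. Finitely many such steps reach $\theta=1$. Hence (14) holds.

*Step 4: Time-varying disturbances.* Let $w,w'$ be two values of the disturbance, and let $u'$ be a point of $\mathcal U_{w'}$ nearest to $u$. The gradient of $f_{w'}-f_w$ has norm at most $c\|w'-w\|$. Therefore
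$$\Gamma_{w'}=\eta\big(f_{w'}(u)-f_{w'}(u')\big)\le\Gamma_w+c\|w'-w\|\,|u|_{\mathcal U_{w'}} .$$
Combining this with (12) and (14) gives
$$V_{w'}-V_w\le c\mu^{-1/2}\|w'-w\|\big(\sqrt{V_w}+\sqrt{V_{w'}}\big).$$
It follows that $\sqrt{V_{w'}}\le\sqrt{V_w}+c\mu^{-1/2}\|w'-w\|$. The step of (4) at time $k$ is a step of the loop frozen at $w_k$. By (13), after enlarging $c$,
$$\sqrt{V_{w_{k+1}}(\xi_{k+1})}\le(1-\mu/c)\sqrt{V_{w_k}(\xi_k)}+c\mu^{-1/2}\|w_{k+1}-w_k\| .$$
Iterating, and using (13) at time $k_0$ and (14) at time $k$, proves (5). ■

### C. Oscillations Above the Critical Stepsize

For a mode with $\omega\ne0$, let
$$\kappa^\phi=-\tfrac12\cot(\omega/2)\operatorname{Im}(v^*b),\qquad \kappa^\psi=-\tfrac12\cot(\omega/2)\operatorname{Im}(r^*h).$$
The definitions of $b$ and $r$ give
$$\operatorname{Im}(v^*b)+\operatorname{Im}(r^*h)=-\sin\omega\,\|v\|^2-\operatorname{Im}\big(h^*(z-1)\Lambda(z) v\big).$$
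Since $(z-1)\cot(\omega/2)=\mathrm i(1+z)$, we obtain
$$\kappa^\phi+\kappa^\psi=W. \tag{15}$$

Below, $\bullet$ stands for either $\phi$ or $\psi$, and an unindexed sum runs over a finite family of modes. Such a family is a *cycle* of period $T$ at stepsize $\eta$ if each of its modes has $z^T=1\ne z$, at least one has $v\ne0$, and
$$j\sum\kappa^\bullet\le\sum\Pi_j^\bullet\qquad\text{for }0<|j|\le T/2\text{ and }\bullet\in\{\phi,\psi\}. \tag{16}$$
The converse rests on two lemmas.

**Lemma 4.4 *(From Infeasibility to Cycles)*.** If $\eta_1>0$ is not certified, there is a cycle at every $\eta>\eta_1$. □

*Proof.* *Step 1: Separation.* Evaluate all forms at $\eta_1$. Let $\mathcal S$ be the compact set of modes with $\|(v,h)\|=1$. As the multipliers vary, the functions $W-\sum_j\alpha_j\Pi_j^\phi-\sum_j\beta_j\Pi_j^\psi$ form a convex subset of $C(\mathcal S)$. This set misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $\mathcal S$ under which all these functions have nonpositive integral.

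Let $\rho^\bullet$ be the infimum of $\int\sum_j\alpha_j\Pi_j^\bullet\,d\nu$ over all multipliers $\alpha$. Both infima are finite, and
$$\Delta:=\rho^\phi+\rho^\psi-\int W\,d\nu\ge0,\qquad j\rho^\bullet\le\int\Pi_j^\bullet\,d\nu\quad\text{for all }j\ne0. \tag{17}$$
To see the second inequality, let $\delta_j$ be the unit sequence at $j$. For $j>0$, use the multiplier $\delta_j/j$. For $j<0$, use the multipliers $(1-j)\alpha+\delta_j$ and take the infimum over $\alpha$.

Put $D_j=\int\sigma_j\|v\|^2d\nu$.

*Step 2: The periodic case.* Suppose that $D_T=0$ for some $T\ge1$. Then $\int\sigma_T\|r\|^2d\nu=0$. Adding the inequalities for $\psi$ in (17) at $j=\pm T$ gives $\int\sigma_T\|h\|^2d\nu=0$. Hence $\sigma_T=0$ almost everywhere, which means $z^T=1\ne z$. Since $\sigma_1=1$, this argument also shows that $D_1>0$.

At these frequencies $\Pi^\bullet_{\pm T}=\pm T\kappa^\bullet$, so (17) forces $\rho^\bullet=\int\kappa^\bullet d\nu$. At each of the finitely many frequencies, write the second-moment matrix of $(v,h)$ as a sum of positive semidefinite matrices of rank one. This replaces the integrals by sums over finitely many modes. They form a cycle at $\eta_1$, and therefore at $\eta$.

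*Step 3: Adding a drift.* Suppose now that $D_j>0$ for all $j$, and evaluate the forms at $\eta$. This raises $\int\Pi_j^\phi d\nu$ by at least $(\eta-\eta_1)\ell_\phi D_j/4$ and does not lower $\int\Pi_j^\psi d\nu$. Choose $\epsilon>0$ such that
$$\epsilon|j|\le\tfrac14(\eta-\eta_1)\ell_\phi D_j+\tfrac18\eta\ell_\phi\epsilon j^2\qquad\text{for all }j\neq0 .$$
This is possible because the inequality is automatic when $|j|\ge8/(\eta\ell_\phi)$.

Take a real vector $\bar v$ with $G\bar v\ne0$ and $\|\bar v\|^2=\Delta+\epsilon$. The *drift mode* $(0,\bar v,0)$ has
$$W=\Delta+\epsilon,\qquad \Pi_j^\phi=\tfrac14\eta\ell_\phi(\Delta+\epsilon)j^2,\qquad\Pi_j^\psi=\tfrac14\eta\ell_\psi\|G\bar v\|^2j^2 .$$
Add a unit mass at this mode to $\nu$, and replace $\rho^\phi$ by $\rho^\phi+\epsilon$. For some $\gamma>0$ and all $j\neq0$, we now have
$$\rho^\phi+\rho^\psi=\int W\,d\nu,\qquad j\rho^\bullet+2\gamma j^2\le\int\Pi_j^\bullet\, d\nu .$$

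*Step 4: Discretization.* The functions $W$ and $\Pi_j^\bullet/j^2$ are uniformly bounded on $\mathcal S$. For each $\omega_1>0$ they are equicontinuous on the part where $|\omega|\ge\omega_1$, because $\Pi_j^\bullet=O(|j|)$ there. Keep the drift mode, and modify the rest of $\nu$ as follows.

- Discard the mass on $0<|\omega|<\omega_1$. This mass tends to zero with $\omega_1$.
- Move the mass on $|\omega|\ge\omega_1$ to finitely many nearby modes with $\omega/\pi$ rational.
- Replace the mass on $\omega=0$ by finitely many modes with real $(v,h)$. This causes no error, because all forms have real coefficients at $\omega=0$.

The integrals of $W$ and $\Pi_j^\bullet/j^2$ change arbitrarily little, uniformly in $j$. Absorb the change for $W$ into $\rho^\phi$. We obtain a finite family with
$$\rho^\phi+\rho^\psi=\sum W,\qquad j\rho^\bullet+\gamma j^2\le\sum\Pi_j^\bullet\quad\text{for all }j\ne0. \tag{18}$$
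Call its modes *slow* if $\omega=0$ and *fast* otherwise. The fast modes contribute $O(|j|)$ to (18). Dividing by $j^2$ and letting $j\to\infty$ shows that the sum of $\Pi_1^\bullet$ over the slow modes is at least $\gamma$.

*Step 5: Closing the orbit.* Let $T\to\infty$ along multiples of a common period of the fast modes. Move every slow mode to $\omega=2\pi/T$. In the drift mode, also replace $h=0$ by $h=\mathrm i\lambda_T\tan(\pi/T)\,r$, so that its $\kappa^\psi$ equals $-\lambda_T\|r\|^2/2$. Choose the real number $\lambda_T$ so that $\sum\kappa^\psi=\rho^\psi$.

The other slow modes have real $(v,h)$. Hence they have $\operatorname{Im}(r^*h)=O(1/T)$ and bounded $\kappa^\psi$. In the drift mode, $r\to G\bar v\neq0$. Thus $\lambda_T$ is bounded, and each modified mode tends to the original one. By (15) and (18), $\sum\kappa^\phi\to\rho^\phi$. So, for each fixed $j$, inequality (16) holds when $T$ is large.

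It remains to treat large $|j|\le T/2$. In this range, $\sigma_j(2\pi/T)\ge4j^2/\pi^2$ and $|\tau_j|\le j^2/2$. For the slow modes, the imaginary parts that multiply $\tau_j$ tend to zero. These modes therefore contribute at least $(4\gamma/\pi^2-o(1))j^2$ to $\sum\Pi_j^\bullet$, uniformly in $j$. All other terms of (16) are $O(|j|)$, uniformly in $T$. Hence, for large $T$, (16) holds for $j_0\le|j|\le T/2$ with $j_0$ independent of $T$. The previous paragraph covers the finitely many remaining $j$. ■

**Lemma 4.5 *(From Cycles to PL Costs)*.** If there is a cycle at $\eta_1$, the conclusion of Theorem 4.2(ii) holds at every $\eta>\eta_1$. □

*Proof.* Assign two copies of the plant to each mode, for the real and imaginary parts of
$$(u_k,y_k,\hat g_k,g_k)=\frac{z^k}{z-1}(v,r,b,h),\qquad x_k=(zI-A)^{-1}Bu_k .$$
Stack these vectors over the modes, and let $G$ now denote the gain of the stacked plant. We obtain a $T$-periodic disturbance-free trajectory with
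$$u_{k+1}-u_k=-(\hat g_k+G^{\mathsf T}g_k)\ne0 .$$

The triples $(u_k,\hat g_k,0)$ have constant residual $\sum\kappa^\phi$, and the triples $(y_k,g_k,0)$ have constant residual $\sum\kappa^\psi$. A time shift acts on them by an isometry, and any two indices differ by at most $T/2$ modulo $T$. Thus (16) and (2) give (1) for every pair, with $L=\eta_1\ell_\phi$ and $L=\eta_1\ell_\psi$, respectively.

Divide the interpolants of Lemma 2.1 by $\eta$ and call them $\phi_0,\psi_0$. The trajectory solves (4) with these costs, and their smoothness constants are strictly below $\ell_\phi,\ell_\psi$. Each of the first three steps below preserves the trajectory and raises these constants arbitrarily little.

*Step 1: Compact support.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Multiply each cost by $\chi(\epsilon\log(1+\|\cdot\|^2))$. At radius $R$, this factor has gradient $O(\epsilon/(1+R))$ and Hessian $O(\epsilon/(1+R)^2)$. The cost is $O((1+R)^2)$ and its gradient is $O(1+R)$. So the smoothness constant grows by $O(\epsilon)$. For small $\epsilon$, nothing changes near the trajectory.

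*Step 2: No critical point on the orbit.* Let $\bar f(u)=\phi_0(u)+\psi_0(Gu)$. Since $G\ne0$, there is a smooth compactly supported $\psi_1$ such that $G^{\mathsf T}\nabla\psi_1$ is injective on the finite set of all points $y_k$ and $Gu_k$. Since $u_k$ determines $y_k$, there is a smooth compactly supported $\phi_1$ with $\nabla\phi_1(u_k)=-G^{\mathsf T}\nabla\psi_1(y_k)$.

Adding $\epsilon\phi_1$ and $\epsilon\psi_1$ to the costs preserves the trajectory. It changes $\nabla\bar f(u_k)$ by
$$\epsilon G^{\mathsf T}\big(\nabla\psi_1(Gu_k)-\nabla\psi_1(y_k)\big),$$
which is nonzero if $Gu_k\ne y_k$. If $Gu_k=y_k$, then $\nabla\bar f(u_k)=(u_k-u_{k+1})/\eta\ne0$ already. We may therefore assume that $\nabla\bar f(u_k)\ne0$ for all $k$.

*Step 3: The PL inequality.* Add one more copy of the plant, with input $(s,\hat s)\in\mathbb R\times\mathbb R^{m-1}$. Let $\psi=\psi_0$, which ignores the new output. Fix a unit vector $\mathbf e$ and define the strongly convex quadratic
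$$\chi_0(u,s,\hat s)=\frac\epsilon2\|u-\epsilon^2s\,\mathbf e\|^2+\frac{\epsilon^5}2(s-\epsilon^{-4})^2+\frac\epsilon2\|\hat s\|^2 .$$
Its Hessian is $O(\epsilon)$, and so is its gradient on any fixed bounded set.

Let $M_0=\sup\|\nabla\bar f\|$, which is finite by Step 1. At a critical point of $\bar f+\chi_0$, the equations for $u$ and $s$ give
$$\|u-\epsilon^2s\,\mathbf e\|\le M_0/\epsilon,\qquad |s-\epsilon^{-4}|\le M_0/\epsilon^3 .$$
Hence $\|u-\epsilon^{-2}\mathbf e\|\le2M_0/\epsilon$. We choose $\mathbf e$ with $G\mathbf e\ne0$. For small $\epsilon$, the point $u$ then lies outside the support of $\phi_0$, and $Gu$ lies outside the support of $\psi_0$. So the only critical point of $\bar f+\chi_0$ is the minimizer of $\chi_0$, and $\bar f$ vanishes near it.

Fix disjoint closed balls around the distinct points $(u_k,0,0)$ on which $\nabla\bar f$ does not vanish. Take a smooth $\chi_1$ supported in these balls, with $\nabla\chi_1=\nabla\chi_0$ at their centers and with first and second derivatives $O(\epsilon)$. Set $\phi=\phi_0+\chi_0-\chi_1$. The trajectory, with the new copy at rest, solves (4).

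For small $\epsilon$, the objective $f=\bar f+\chi_0-\chi_1$ has no critical point in the balls. It therefore has exactly one critical point. The difference $f-\chi_0$ is bounded, has bounded gradient, and vanishes near that point. Thus $f$ is radially unbounded, and that point is its unique minimizer.

The ratio $\|\nabla f\|^2/(f-f^*)$ is continuous and positive away from the minimizer. By comparison with $\chi_0$, it is bounded away from zero near the minimizer and near infinity. Hence $f$ is PL. The periodic orbit avoids the minimizer, so $\inf_kd_k>0$.

*Step 4: All disturbance values.* Let $N$ be the total number of copies. Apply to the copy index an orthogonal matrix whose last row is $\mathbf 1_N^{\mathsf T}/\sqrt N$. This preserves the form of (4), and in the new coordinates $w$ enters only the last copy. Use the costs above in these coordinates, with the last copy as the one added in Step 3. Then $f_w=f$ for every $w$. ■

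*Proof of Theorem 4.2(ii) and (iii).* For (ii), choose $\eta_{\rm c}<\eta_1<\eta_2<\eta$. Lemma 4.4 gives a cycle at $\eta_2$, and Lemma 4.5 gives the costs.

The number $\eta_0$ does not depend on the number of copies. If $\eta_{\rm c}<\eta_0$, then (ii) would contradict Lemma 4.3. Finally, take $\psi=0$, $\phi=\ell_\phi\|u\|^2/2$, and $\eta=2/\ell_\phi$. Then $u_{k+1}=-u_k$, so (i) implies $\eta_{\rm c}\le2/\ell_\phi$. ■

The two lemmas also show that $\eta_{\rm c}$ is the infimum of the stepsizes that admit a cycle. For fixed $T$ and $\eta$, finding a cycle is a semidefinite feasibility problem in the second-moment matrices of the modes. These problems give upper bounds that meet the lower bounds of Theorem 4.1 in the limit.

**Remark 1 *(Relationship with the Earlier Stepsize Bound)*.** The bound of [1, Thm. 4.3] is $\eta^*=(1-\epsilon)/(\ell/2+b_*)$, where $\epsilon\in(0,1)$, $A^{\mathsf T}PA-P=-Q$, and
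$$b_*=\frac{2\|A^{\mathsf T}P\bar G\|^2}{\epsilon\lambda_{\min}(Q)}+\|\bar G^{\mathsf T}P\bar G\|,\qquad\lambda_{\min}(Q)>\frac{\ell_\psi^2\|C\|^2\|G\|^2}{2\epsilon(1-\epsilon)} .$$
Its proof replaces $\eta^2$ by $\eta$, and so also needs $\eta\le1$. This restriction cannot simply be omitted. For $A=0$, $B=C=1$, $\phi=0$, $\psi=0.005y^2$, $\epsilon=1/4$, and $Q=3\cdot10^{-4}$, one has $\eta^*>141$, although $\eta=120$ is destabilizing.

Along (6), the increment of $\tilde x^{\mathsf T}P\tilde x$ is at most $-(1-\epsilon)\lambda_{\min}(Q)\|\tilde x\|^2+b_*\|v\|^2$. This gives $\ell_\psi\|G\|\|\Lambda\|_\infty\le\sqrt{2\epsilon b_*}$. For $\eta<\eta^*$ with $\eta\le1$, it follows that
$$\eta/\eta_0\le\eta\ell/2+\epsilon/2+\eta^2b_*<1 .$$
Thus Theorem 4.2(i) covers every such stepsize. □

**Remark 2 *(Order of the Gain)*.** The order $\mu^{-2}$ of the disturbance gain in (5) is optimal. Take $A=0$, $B=C=E=1$, $\phi=-(1-\mu)u^2/2$, $\psi=y^2/2$, $\eta<1/2$, and $w_k=\delta k$. Then (4) has a solution whose input differs from the optimizer by the constant $\delta(1/\eta-1+\mu)/\mu^2$. □

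## V. Closed-Form Results

Consider a single-input single-output cascade of first-order lags and unit delays:
$$\mathcal G(z)=\prod_{l=1}^n\frac{1-a_l}{z-a_l},\qquad a_l\in[0,1).$$
For $\omega\in[0,\pi]$, define
$$\Theta(\omega)=\frac\omega2+\sum_l\arg(z-a_l),\qquad M(\omega)=\frac{|z-1|}{|\mathcal G(z)|}.$$
The derivative
$$\Theta'=\frac12+\sum_l\frac{1-a_l\cos\omega}{|z-a_l|^2}=\frac{n+1}2+\sum_l\frac{1-a_l^2}{2|z-a_l|^2}$$
is positive and nonincreasing. So $\Theta$ is concave and increases from $0$ to $(n+\frac12)\pi$. Let $\omega_0$ solve $\Theta(\omega_0)=\pi/2$, and set $z_0=e^{\mathrm i\omega_0}$ and $L_0=M(\omega_0)$.

**Theorem 5.1 *(Cascades of Lags and Delays)*.** For this plant, $\eta_{\rm c}\to L_0/\ell_\psi$ as $\ell_\phi\downarrow0$. If $\phi=0$, the tracking bound (5) holds for all $\psi$ that satisfy Assumption 2 if and only if $\eta<L_0/\ell_\psi$. This is true for each fixed number of copies, including one. □

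*Proof.* We have $(z-1)/\mathcal G(z)=\mathrm iMe^{\mathrm i\Theta}$, and hence $z_0-1+L_0\mathcal G(z_0)=0$. If $\eta\ell_\psi\ge L_0$, the costs $\phi=0$ and $\psi=L_0\|y\|^2/(2\eta)$ therefore produce an undamped oscillation. The zero function is $\ell_\phi$-smooth for every $\ell_\phi>0$. So it remains to certify each $\eta<L_0/\ell_\psi$ for all small $\ell_\phi$.

*Step 1: Reduction to a scalar inequality.* Take $\alpha=\delta_1$, and note that $\Pi_1^\phi=\eta\ell_\phi|v|^2/4-|b|^2/(4\eta\ell_\phi)$. By compactness, (7) holds for small $\ell_\phi$ provided that $\sum_j\beta_j\Pi_j^\psi<W$ on the nonzero modes with $b=0$. We may normalize these modes to $v=1$, $h=1-z$. By (15) and continuity, they satisfy
$$W=|\mathcal G|^2F,\qquad F:=\tfrac12\operatorname{Re}\frac{1+z}{\mathcal G(z)}=\tfrac12M\cot(\omega/2)\cos\Theta,$$
$$\Pi_j^\psi-jW=\sigma_j\Pi_1^\psi-\frac{\sin j\omega}{\sin\omega}W .$$

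For $q\ge1$, let $\theta=(q-1)/(q+1)$ and $\beta_j=(1-\theta)^2\theta^{j-1}$ for $j\ge1$. Summing the geometric series gives
$$\sum_j\beta_j\Pi_j^\psi-W=\frac{(1-\theta)^2}{|z-\theta|^2}\big(q\Pi_1^\psi-W\big).$$
Since $\sum_j j^2\beta_j<\infty$, strict negativity survives truncating and renormalizing $\beta$. Also, $\Pi_1^\psi=|\mathcal G|^2(L^2-M^2)/(4L)$ is strictly increasing in $L=\eta\ell_\psi$. By symmetry in $\omega$, it suffices to find $q\ge1$ such that
$$q(L_0^2-M^2)\le4L_0F\qquad\text{on }[0,\pi]. \tag{19}$$

*Step 2: Choice of $q$.* Both sides of (19) vanish at $\omega_0$. Their derivatives agree there if
$$q=\frac{\Theta'(\omega_0)}D,\qquad D=\tan(\omega_0/2)\frac{M'(\omega_0)}{M(\omega_0)}=\frac12+\sum_l\frac{a_l(1-\cos\omega_0)}{|z_0-a_l|^2}.$$
Comparing the terms of $\Theta'$ and $D$ shows that $q\ge1$.

Concavity gives $\omega_0\le\pi/3$, so $1-\cos\omega_0\le\sin^2\omega_0$. The $l$-th term in $D$ is therefore at most $\sin^2\arg(z_0-a_l)$. These angles sum to at most $\pi/2$, and $\sin^2$ is superadditive in that range. Hence $D\le3/2$.

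*Step 3: Low frequencies.* Put $\vartheta=\omega/2$, $\vartheta_0=\omega_0/2$, and $s=\sin^2\vartheta$. The function $F$ is a polynomial of degree $n+1$ in $s$, equal to $1$ at $s=0$. It has roots $s_0<\dots<s_n=1$, at the points where $\cos\Theta=0$. Thus $F=\prod_{l=0}^n(1-s/s_l)$.

On $[0,s_1]$, the product of the factors with $l\ge1$ is decreasing. So $F$ lies above its tangent at $s_0$ on that interval. On the other hand,
$$M^2=4s\prod_l\Big(1+\frac{4a_ls}{(1-a_l)^2}\Big)$$
is convex in $s$, so $L_0^2-M^2$ lies below its tangent at $s_0$. This proves (19) for $s\le s_1$.

*Step 4: High frequencies.* If $s\ge s_1$, then $\Theta\ge3\pi/2$. Concavity gives $\vartheta\ge3\vartheta_0$ and $2\Theta'(\omega_0)(\vartheta-\vartheta_0)\ge\pi$. Using $D\le3/2$, $\sin t\ge2t/\pi$ on $[0,\pi/2]$, and $\tan\vartheta\ge3\tan\vartheta_0$, we find
$$q\sin(\vartheta-\vartheta_0)\ge\tfrac23,\qquad\sin(\vartheta+\vartheta_0)\ge4\cos\vartheta\sin\vartheta_0 .$$
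Since $|\mathcal G|$ is nonincreasing, $M/L_0\ge\sin\vartheta/\sin\vartheta_0$. Therefore
$$q\Big(\frac M{L_0}-\frac{L_0}M\Big)\ge q\,\frac{\sin(\vartheta-\vartheta_0)\sin(\vartheta+\vartheta_0)}{\sin\vartheta\,\sin\vartheta_0}\ge2\cot\vartheta\ge-\frac{4F}M .$$
Multiplying by $-L_0M$ gives (19). ■

For a single lag with pole $a$, one has $L_0=1$. With $\phi=0$, the exact threshold is then $1/\ell_\psi$, however slow the plant is. In contrast, $\eta_0<(1-a)/\ell_\psi$. By Remark 1, the improvement over the valid range of [1] is unbounded as $a\to1$.

For a delay of $n$ steps, $L_0=2\sin\frac{\pi}{4n+2}$. The classical stability limit of the linear delay equation [24] is thus also the exact limit for nonconvex PL costs.

**Remark 3 *(Beyond Quadratic Costs)*.** The sign of the poles matters. For a single pole $a\in(-1,-1/3)$, the mode $(\pi,1,2)$ is a cycle of period two when $\eta\ell_\psi=2(1+a)/(1-a)$. Hence $\eta_{\rm c}\ell_\psi\le2(1+a)/(1-a)<1$ for every $\ell_\phi>0$, and this bound tends to zero as $a\to-1$. Yet $\phi=0$ and any positive definite quadratic $\psi$ give a stable loop for all $\eta\ell_\psi<1$. □

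## VI. Conclusions

We determined the largest stepsize bound for the controller of [1] that is valid for all PL constants and all numbers of copies of the plant. Smaller stepsizes give exponential tracking, and larger ones admit periodic solutions. The threshold is characterized by LMIs in noise-free data and is explicit for cascades of lags and delays without input cost. Outside that class, the converse may need several copies, so a single plant of fixed dimension may tolerate larger stepsizes. That fixed-dimension threshold, the boundary case $\eta=\eta_{\rm c}$, and the rate at which the LMI bounds converge are not settled here.
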